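\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\dtr}{d_{\rm tr}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Lower Bounds for Tropical Classification of\\ Gene Trees by Population Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tropical logistic regression classifies a gene tree by its tropical distances to one or two centres. In simulations under the multi-species coalescent with two different species trees, it has outperformed classical logistic regression. We show that the comparison can be reversed, by an exponential margin, when the classes differ in population size.

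Suppose that two equiprobable classes share a species tree with $m$ leaves, and that their coalescence rates differ by a relative amount of at most $\epsilon$. We prove that every classifier which sees a gene tree only through its tropical distances to $K\le m$ centres has error at least $\frac12-C\epsilon\sqrt K\log(2m/K)$. This holds for every species tree, every population size history and any amount of independent training data. In the worst case over species trees it is sharp up to the constant $C$ wherever it is not vacuous. On binary species trees whose internal branches are at least two coalescent units long, with constant population sizes in ratio $1+\epsilon\le 2$, the best classical logistic regression classifier needs $\Theta(\epsilon^{-2})$ leaves to reach error $1/4$, while the best tropical one needs $\exp(\Theta(1/\epsilon))$.

The proof generates the coalescent from independent coin tosses in such a way that, apart from a few exceptional coins, each pairwise distance is found by reading $O(\log m)$ of them. It also gives lower bounds for tropical neural networks and nearest neighbour rules.
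\end{abstract}

\section*{Introduction}

Gene trees from different parts of a genome differ from one another and from the species tree. Under the multi-species coalescent \cite{Kingman,RY}, their distribution is determined by two things: the species tree, and the effective sizes of the ancestral populations. Two classes of genes may differ in either. For instance, sex linkage and selection at linked sites change the effective population size of a locus and leave the species tree unchanged.

Aliatimis, Yoshida, Boyaci and Grant \cite{AYBG} introduced tropical logistic regression for classifying gene trees. Their two-species model is meant for classes with different species trees, and their one-species model for classes that are dispersed to different degrees around the same species tree. They bounded the generalization error under distributional assumptions expressed through the tropical metric, and found that the two-species model beats classical logistic regression on simulated coalescent data. They left open how far those assumptions can be justified theoretically. Yoshida, Aliatimis and Miura \cite{YAM} extended the model to neural networks whose first layer computes $K$ tropical distances, and proved universal approximation with $K=\binom m2-1$, where $m$ is the number of leaves. Generalization bounds are also known for tropical support vector machines \cite{YTMM}.

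These results do not say how much of the information in a coalescent gene tree survives the passage to tropical distances. Limits on inference about population size from \emph{complete} genealogies were obtained by Kim, Mossel, R\'acz and Ross \cite{KMRR} and by Johndrow and Palacios \cite{JP}. Felsenstein \cite{Felsenstein} showed that two particular summaries of a sample from one population are inefficient. We know of no lower bound under the coalescent that is specific to tropical classifiers and holds for all choices of their parameters.

In this paper we prove such a bound in the setting for which the one-species model was designed. Suppose that the coalescence rates of the two classes differ by a relative amount of at most $\epsilon$. Then $K\le m$ tropical distances give an advantage over random guessing of order at most
\begin{equation}\label{eq:rate}
\epsilon\sqrt K\,\log(2m/K),
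\end{equation}
and there are species trees on which this order, capped at one, is attained. By comparison, for constant rates in ratio $1+\epsilon$ the whole gene tree separates the classes as soon as $\epsilon\sqrt m$ is large. On binary species trees with internal branches of length at least two, so does a linear function of the pairwise distances.

The bound is related to the \emph{coin problem} of circuit complexity: small circuits of bounded depth cannot detect a slight bias in independent coins \cite{OW,SV,CGR}; see \cite{LSSTV} for its history. Our treatment of coins uses standard tools from that subject, namely random restrictions and H\aa stad's switching lemma \cite{Hastad}. These tools do not apply to gene trees directly, because coalescence times are dependent and one merger changes the rates of later ones. The main new step is an exact construction of the coalescent, on an arbitrary species tree, in which every lineage is steered by few coins. The idea of drawing potential events first and resolving them afterwards comes from the ancestral selection graph of Krone and Neuhauser \cite{KN}. We combine it with the doubling argument behind union by size in data structures.

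Section \ref{sec:basics} describes the classifiers and the model. Section \ref{sec:method} presents the reduction to coin tosses. The lower bound, its sharpness and the comparison with classical logistic regression are stated in Section \ref{sec:results}, which also explains why the case of different species trees behaves differently. Section \ref{sec:discussion} is a discussion, and the proofs are in Appendix \ref{sec:proofs}.

\section{Tropical Classifiers and Gene Trees}\label{sec:basics}

\subsection{Tropical Basics}

Let $m\ge2$ and $e=\binom m2$. An equidistant tree with leaf set $[m]$ is recorded as the vector in $\R^e$ that lists, for each pair of leaves, the age of their most recent common ancestor. This is half of the distance vector used in \cite{AYBG}, and the factor plays no role. The \emph{tropical distance} is
\[
\dtr(x,\omega)=\max_a\,(x_a-\omega_a)-\min_a\,(x_a-\omega_a),\qquad x,\omega\in\R^e .
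\]
Tropical logistic regression classifies $x$ by the sign of
\begin{equation}\label{eq:tlr}
h(x)=\lambda_0\dtr(x,\omega_0)-\lambda_1\dtr(x,\omega_1)+\lambda_2 .
\end{equation}
The one-species classifier is the special case $\II(\dtr(x,\omega)>c)$, with \emph{centre} $\omega$ and \emph{radius} $c$. Our lower bound allows arbitrary real parameters, so the centres need not be trees. It is proved for the following larger family.

\begin{definition}[Max-network]
A \emph{unit of order $r$} is given by a finite list $g_1,g_2,\dots$ of real measurable functions, each depending on at most $r$ variables. Its output is $\max_a g_a$ together with the least index attaining the maximum. A \emph{max-network} of order $r$ and depth $D$ consists of $D$ layers of such units. The variables available to a unit are the inputs of the network and the outputs of units in earlier layers. The \emph{outputs} of the network are those of the units in the last layer. Its \emph{size} is the number of inputs plus the number of units.
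\end{definition}

There is no bound on the number of functions in a unit.

\begin{example}\label{ex:units}
Let the inputs be the coordinates of $x\in\R^e$. Since
\[
\dtr(x,\omega)=\max_{a,b}\,(x_a-\omega_a-x_b+\omega_b),
\]
a tropical distance is computed by a unit of order $2$. Hence the first layer of a tropical neural network \cite{YAM} is computed by a max-network of depth $1$. A unit of order $1$ computes the tropical inner product $\max_a(x_a+\omega_a)$ and a sector of the tropical hyperplane that contains $x$. The nearest of $N$ reference trees is found by a network of order $2$, depth $2$ and size $e+N+1$ with one output.
\end{example}

\subsection{Coalescent Model}

A \emph{species tree} is an ultrametric $\tau=(\tau_{ij})$ of nonnegative divergence times on $[m]$. Polytomies and zero entries are allowed, so a species may be sampled more than once. The \emph{populations} at time $t\ge0$ before the present are the classes of the equivalence relation $\tau_{ij}\le t$. Population $A$ has a coalescence rate $\theta(A,t)$, the reciprocal of its scaled effective size. Rates are assumed to be piecewise continuous, bounded and bounded away from zero.

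\begin{definition}[Multi-species coalescent]
The multi-species coalescent is the Markov process on partitions of $[m]$ that starts from singletons and in which each pair of blocks in a common population $A$ merges at rate $\theta(A,t)$. The blocks are called \emph{lineages}. The \emph{gene tree} $X\in\R^e$ records the first time $X_{ij}$ at which $i$ and $j$ belong to the same lineage.
\end{definition}

If the rate is a constant $\theta$, then $X_{ij}-\tau_{ij}$ is exponential with rate $\theta$. More generally, if $i$ and $j$ have not merged by a time $t\ge\tau_{ij}$, their remaining waiting time has this law whatever the past.

Throughout, the class $Y\in\{0,1\}$ is a fair bit, and $P_y$ is the law of $X$ given $Y=y$. The \emph{error} of a classifier is the probability that its prediction differs from $Y$.

\begin{definition}
The classes are \emph{$\epsilon$-close} if they have the same species tree and their rates satisfy $|\theta_1(A,t)/\theta_0(A,t)-1|\le\epsilon$ for all $A$ and $t$. The \emph{constant-size problem} is the special case $\theta_0\equiv1+\epsilon$, $\theta_1\equiv1$, with $0<\epsilon\le1$.
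\end{definition}

We write $P^T$ for the law of a statistic $T$ under $P$. The best classifier based on $T$ has error $\frac12(1-\TV(P_0^T,P_1^T))$, where $\TV$ is the total variation distance. The Hellinger distance is defined by $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. We use the following standard properties.
\begin{enumerate}
\item[(H1)] $H$ is a metric bounded by $1$, and it does not increase on passing to a statistic. Moreover $\TV\le\sqrt2H$, and $H^2$ is subadditive over independent observations.
\item[(H2)] If $V$ has the same law under $P$ and $P'$, then $H^2(P^T,P'^T)$ is at most the expected squared Hellinger distance between the two conditional laws of $T$ given $V$.
\item[(H3)] $H^2$ is at most half of the Kullback--Leibler divergence.
\end{enumerate}

Our benchmark is the following routine likelihood calculation; compare \cite{KMRR} for a single population.

\begin{proposition}[Bayes error]\label{prop:bayes}
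In the constant-size problem on any species tree, the least error of a classifier that sees all of $X$ lies between $\frac12-\epsilon\sqrt{(m-1)/8}$ and $\frac12\exp(-(m-1)\epsilon^2/18)$.
\end{proposition}

\section{Method}\label{sec:method}

We first write the gene tree as a function of two ingredients: a random graph, which carries no information about the class, and coins that are fair in class $0$ and slightly biased in class $1$. We then bound what a max-network can learn about the coins.

A \emph{decision tree} computes a function of the coins by reading them one at a time, choosing each coin according to the values already seen and never reading one twice. Its \emph{depth} is the largest number of coins that it can read.

\subsection{Gene Trees from Coin Tosses}

Fix $\epsilon$-close classes with $\epsilon\le1/15$. The random graph $G$ is built from a partition of $[m]$ that starts from singletons. Each pair of blocks in a common population $A$ has \emph{events} at rate $\frac{16}{15}\theta_0(A,t)$. At an event, the block with fewer elements is called \emph{light}; if the sizes are equal, the light block is the one containing the least label. Independently of the past, the event is
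\begin{itemize}
\item with probability $7/8$, a \emph{merger} of the two blocks;
\item with probability $1/8$, an \emph{arrow} from the light block to the other one, which leaves the partition unchanged.
\end{itemize}
The graph $G$ is the record of all events and their times. It is almost surely finite, since there are no events after the $(m-1)$th merger.

Give each arrow $a$ a coin $\xi_a\in\{0,1\}$. The \emph{route} of leaf $i$ starts in the block $\{i\}$. When its block merges, it passes into the union. When an arrow $a$ leaves its block, the route \emph{meets} $a$; it then moves to the head of $a$ if $\xi_a=1$, and stays if $\xi_a=0$. Let $X_{ij}(G,\xi)$ be the first time at which the routes of $i$ and $j$ occupy the same block.

\begin{lemma}[Exact representation]\label{lem:rep}
Let $y\in\{0,1\}$. Given $G$, let the coins be independent with
\[
\PP(\xi_a=1)=\frac{1+\beta_a}{2},\qquad
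\beta_a=15\left(\frac{\theta_y(A,t)}{\theta_0(A,t)}-1\right),
\]
where $A$ and $t$ are the population and time of $a$. Then $X(G,\xi)$ has law $P_y$.
\end{lemma}

The direction of the arrows is irrelevant to this lemma, but it is the reason for the next one. A route meets arrows only when its block is light, and in that situation it is seven times more likely to see a merger that at least doubles the block. There can be at most $\log_2m$ doublings, whatever the species tree.

\begin{lemma}[Few coins per distance]\label{lem:local}
Let $1\le K\le m$ and $\ell=\lceil\log_2(2m/K)\rceil$. There is a set $\mathcal E$ of arrows, determined by $G$, with $\EE|\mathcal E|\le K/2$ and the following property. When $G$ and the coins in $\mathcal E$ are fixed, every $X_{ij}$ is computed by a decision tree of depth at most $4\ell$ in the remaining coins.
\end{lemma}

\subsection{Random Restrictions}

A \emph{$p$-restriction} of a finite set of coins treats each coin independently: it leaves the coin free with probability $p$, and otherwise fixes it to a uniformly random value. A \emph{term} is a requirement that certain coins take specified values. We need H\aa stad's switching lemma \cite{Hastad} in a form that identifies the first satisfied term of a list. Razborov's encoding proof (see \cite{Beame}) gives this form, and we include it for completeness.

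\begin{lemma}[Switching lemma]\label{lem:switch}
Consider a finite ordered list of terms, each involving at most $w\ge1$ coins, such that every assignment satisfies some term. Let $p=1/(17w)$ and let $s\ge1$ be an integer. After a $p$-restriction, with probability at least $1-2^{-s}$, the first satisfied term can be found by a decision tree of depth less than $s$.
\end{lemma}

A maximum of shallow decision trees is determined by the first satisfied term of such a list. This leads to a version of the coin problem bound for real-valued networks with several outputs.

\begin{lemma}\label{lem:coin}
Let $T$ be the output vector of a max-network of order $r$, depth $D$ and size at most $S$, with $K$ outputs. Suppose that each input is computed from finitely many coins by a decision tree of depth at most $w\ge1$. Let $\nu$ be the law of independent fair coins, and $\mu$ the law of independent coins with $\PP(\xi_a=1)=(1+\beta_a)/2$ and $|\beta_a|\le\beta$. Then
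\[
H(\nu^T,\mu^T)\le\sqrt K\,\beta w\,(34r)^D(\log_2S+3)^{D-1}.
\]
\end{lemma}

\section{Results}\label{sec:results}

\subsection{Lower Bound on the Generalization Error}

\begin{theorem}[Information bound]\label{thm:main}
Let the classes be $\epsilon$-close, on any species tree with $m$ leaves. Let $T$ be the output vector of a max-network of order $r$, depth $D$ and size $S$, with $K\le m$ outputs, whose inputs are the coordinates of the gene tree. Then
\[
H(P_0^T,P_1^T)\le121\,\epsilon\sqrt K\,\log_2\!\left(\frac{2m}{K}\right)(34r)^D(\log_2S+3)^{D-1}.
\]
\end{theorem}

The bound does not depend on the shape of the species tree, its branch lengths or the population size history of class $0$.

\begin{corollary}[Generalization error]\label{cor:error}
There is an absolute constant $C$ such that the following hold for $\epsilon$-close classes and $1\le K\le m$.
\begin{enumerate}[i.]
\item A classifier that depends on $X$ only through $\dtr(X,\omega_1),\dots,\dtr(X,\omega_K)$ has error at least
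\[
\tfrac12-C\epsilon\sqrt K\log(2m/K).
\]
A score that depends only on these distances has area under the ROC curve at most $\frac12+C\epsilon\sqrt K\log(2m/K)$. In particular, every classifier of the form \eqref{eq:tlr} has error at least $\frac12-C\epsilon\log m$.
\item If the classifier receives these distances for each of $N$ independent gene trees from the same unknown class, its error is at least $\frac12-C\epsilon\sqrt{NK}\log(2m/K)$.
\item The tropical nearest neighbour rule with $N$ labelled reference trees, with ties broken by index, has error at least $\frac12-C\epsilon\log m\,\log(m+N)$.
\end{enumerate}
These bounds remain valid if the centres, reference trees and other parameters are fitted, by any method, to data independent of the gene trees being classified and of their class.
\end{corollary}

\begin{example}
Take the constant-size problem on any species tree, with $m$ large. If $\epsilon=10/\sqrt{m-1}$, the Bayes error is below $1\%$ by Proposition \ref{prop:bayes}. Since $\sqrt x\log(2/x)\to0$ as $x\to0$, a tropical neural network needs $\Omega(m)$ neurons in its tropical layer to reach error $1/4$, whatever its later layers are. If $\epsilon=m^{-1/3}$, the Bayes error tends to zero, but the nearest neighbour rule needs $\exp(\Omega(m^{1/3}/\log m))$ reference trees to reach error $1/4$.
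\end{example}

\subsection{Sharpness}

The order \eqref{eq:rate} is attained for all values of the three parameters at once. The construction is a continuous analogue of the tribes function \cite{BL}: each centre extracts the largest waiting time from its own group of nodes.

\begin{theorem}[Matching example]\label{thm:sharp}
There is an absolute constant $c_0>0$ with the following property. For all $m\ge3$, $1\le K\le m$ and $0<\epsilon\le1$, there are a binary species tree and equidistant trees $\omega_1,\dots,\omega_K$ such that, in the constant-size problem, some classifier based on $\dtr(X,\omega_1),\dots,\dtr(X,\omega_K)$ has error at most
\[
\tfrac12-c_0\min\bigl\{1,\ \epsilon\sqrt K\log(2m/K)\bigr\}.
\]
\end{theorem}

\subsection{Comparison with Classical Logistic Regression}

The species trees in Theorem \ref{thm:sharp} have very long branches. The comparison with classical logistic regression needs only a fixed lower bound on branch lengths, so it allows incomplete lineage sorting.

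For each internal node $v$ of a binary species tree, choose two leaves $i(v),j(v)$ whose most recent common ancestor is $v$. Write $\tau_v$ for the age of $v$, and set
\[
Z_v=X_{i(v)j(v)}-\tau_v,\qquad \bar Z=\frac1{m-1}\sum_vZ_v .
\]
Since $\bar Z$ is an affine function of $X$, thresholding it is a classifier of classical logistic regression type.

\begin{theorem}[Exponential gap]\label{thm:gap}
Consider the constant-size problem on a binary species tree with $m\ge3$ leaves whose internal branches all have length at least $2$.
\begin{enumerate}[i.]
\item Thresholding $\bar Z$ at the midpoint of its two class means has error at most $192/((m-1)\epsilon^2)$.
\item Every tropical logistic regression classifier has error at least $\frac12-C\epsilon\log m$.
\item The one-species classifier with centre $\tau$ and radius $(1-2\epsilon/5)\log(m-1)$ has error at most $5(m-1)^{-\epsilon/5}$.
\end{enumerate}
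Consequently, with the best parameters, the number of leaves needed for error $1/4$ on such trees is $\Theta(\epsilon^{-2})$ for classical logistic regression and $\exp(\Theta(1/\epsilon))$ for tropical logistic regression.
\end{theorem}

Thus the one-species model centred at the species tree detects relative changes of order $1/\log m$, and no other choice of one or two centres improves this order.

\begin{remark}
The classical advantage persists if the linear score is chosen by expected log-likelihood. Let $\eta=192/((m-1)\epsilon^2)$. Let $V$ be $\bar Z$ minus its threshold, signed according to the class and scaled to have mean $1$. The proof of part i shows that $\Var V\le\eta$. Considering $V\ge1/2$ and $V<1/2$ separately gives, for $\lambda>0$,
\[
\log(1+\exp(-\lambda V))\le\exp(-\lambda/2)+(4+\lambda)(V-1)^2 .
\]
With $\lambda=\eta^{-1/2}$, the expected cross-entropy loss tends to zero as $m\epsilon^2\to\infty$. The error of any score is at most its expected loss divided by $\log2$. So every linear score with at least as good an expected log-likelihood also has error tending to zero.
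\end{remark}

\begin{example}
As the branches become long, the $Z_v$ become independent exponential variables, and $\dtr(X,\tau)$ becomes their range. Take $m=10^4$ and $\epsilon=0.05$ in this limit. The Gumbel approximation gives an error of about $42\%$ for the one-species classifier with centre $\tau$ and the best radius. The normal approximation gives about $0.7\%$ for $\bar Z$.
\end{example}

\subsection{Distinct Species Trees}

The coalescent experiments in \cite{AYBG} compare different species trees, so they do not conflict with the results above. In fact, max-networks suffer no comparable loss in that problem. A gene tree cannot coalesce earlier than its species tree allows, and a maximum detects a single violation. The same observation underlies the GLASS method of Mossel and Roch \cite{MR}.

\begin{proposition}\label{prop:two}
Let the classes have arbitrary species trees $\tau^0,\tau^1$ and the same constant rate. Then the pair of tropical inner products
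\[
T=\Bigl(\max_{ij}\,(\tau^0_{ij}-X_{ij}),\ \max_{ij}\,(\tau^1_{ij}-X_{ij})\Bigr)
\]
satisfies $\TV(P_0^T,P_1^T)\ge\frac12\TV(P_0,P_1)$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

Tropical summaries treat the two parameters of the coalescent very differently. At a common constant rate, a change of species tree forbids some coalescences, and two maxima retain half of the total variation distance between the classes. A change of population size leaves a little evidence at each of the $m-1$ mergers. That evidence has to be added up, and a few maxima cannot do so. The loss comes from the features themselves, so it cannot be removed by more training data or by a better optimizer. When population size is of interest, Theorem \ref{thm:gap} suggests adding a linear term to \eqref{eq:tlr}.

The constants in Theorem \ref{thm:main} are large. The theorem describes the dependence on $m$, $K$ and $\epsilon$, and does not rank the methods on trees with ten leaves. We have proved sharpness only at depth one, and for general $K$ only on specially chosen species trees. All results concern true gene trees, not trees reconstructed from sequences.

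Lemmas \ref{lem:rep} and \ref{lem:local} do not involve tropical geometry. They may be useful for transferring other results about functions of independent bits to the multi-species coalescent.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[{\bf Proof of Proposition \ref{prop:bayes}}]
Let $n=m-1$. Let $\Lambda(X)$ be the integral over time of the number of pairs of lineages that share a population. At constant rate $\theta$, the gene tree has density $\theta^n\exp(-\theta\Lambda)$ with respect to a measure that does not depend on $\theta$. This measure is counting measure on merger sequences times Lebesgue measure on admissible merger times. The density at rate $(\theta_0+\theta_1)/2$ integrates to one, so
\[
1-H^2(P_0,P_1)=\left(\frac{2\sqrt{\theta_0\theta_1}}{\theta_0+\theta_1}\right)^n=(1-x)^{n/2},
\qquad x=\frac{\epsilon^2}{(2+\epsilon)^2}\in\left[\frac{\epsilon^2}9,\frac{\epsilon^2}4\right].
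\]
The Bayes error is $\frac12\int\min(dP_0,dP_1)\le\frac12(1-x)^{n/2}$, which gives the upper bound. The lower bound follows from $H^2\le nx$ and $\TV\le\sqrt2H$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:rep}}]
Toss each coin when its arrow appears. The partition of $G$, together with the positions of the routes, is then a Markov jump process. Let $\Pi_t$ be the partition of $[m]$ in which two leaves are equivalent if their routes occupy the same block at time $t$. Routes in the same block move together, so $\Pi_t$ only coarsens. Events take place within populations, and populations only grow. Hence the route of $i$ is always in a block contained in the population of $i$.

Distinct classes of $\Pi_t$ occupy distinct blocks. An event at which at most one of the two blocks is occupied does not change $\Pi_t$. An event between two occupied blocks joins exactly the two corresponding classes if it is a merger or an arrow with coin $1$, and otherwise changes nothing. So, whatever the state of the whole process, two classes in a common population merge at rate
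\[
\frac{16}{15}\theta_0\left(\frac78+\frac18\cdot\frac{1+15(\theta_y/\theta_0-1)}2\right)=\theta_y,
\]
and $\Pi_t$ has no other transitions. These rates depend only on $t$ and $\Pi_t$. Therefore $\Pi_t$ is itself Markov, and it is the multi-species coalescent with rates $\theta_y$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:local}}]
Call a block of $G$ \emph{large} if it has at least $2^\ell$ elements, and \emph{small} otherwise. Singletons are small because $\ell\ge1$. Let $\mathcal E_1$ be the set of arrows that leave a large block. Let $\mathcal E_2$ be the set of arrows that leave a small block and that, for some values of the coins, are met by a route which has already met at least $2\ell$ arrows. Put $\mathcal E=\mathcal E_1\cup\mathcal E_2$.

Whatever the coins are, only the first $2\ell$ arrows met by a route can lie outside $\mathcal E$. Following the routes of $i$ and $j$ therefore determines $X_{ij}$ and reads at most $4\ell$ coins outside $\mathcal E$. It remains to bound $\EE|\mathcal E|$.

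An arrow in $\mathcal E_1$ joins two large blocks, since its tail is the light one. The number of large blocks increases only when two small blocks merge into a large one. The blocks created in this way are pairwise disjoint, so this happens at most $m2^{-\ell}$ times. Each merger of two large blocks decreases their number by one, so there are at most $m2^{-\ell}$ such mergers. The blocks taking part in an event are known before its type is drawn. Hence, among events between large blocks, the expected number of arrows is one seventh of the expected number of mergers, and
\[
\EE|\mathcal E_1|\le m2^{-\ell}/7 .
\]

For $\mathcal E_2$, fix a leaf $i$, an integer $k\ge2\ell$ and a word $s\in\{0,1\}^k$. Consider the route from $i$ that uses $s_j$ as the coin of the $j$th arrow it meets, for $j\le k$, and ignores later arrows. This route can be traced while $G$ is being generated. The types of the successive events at which its block is the light one are therefore independent, each being an arrow with probability $1/8$. Extend this sequence by independent draws after the last such event.

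The size of the route's block never decreases, because arrows point to blocks that are at least as large. It at least doubles at each merger in which the block is light. Suppose that the route meets a $(k+1)$th arrow while its block is small. Then at most $\ell-1$ such mergers have occurred, so at least $k+1$ of the first $k+\ell$ types are arrows. This has probability at most
\[
\binom{k+\ell}{k+1}8^{-k-1}\le2^{k+\ell}\,8^{-k-1}.
\]
Every arrow in $\mathcal E_2$ arises in this way from some $i$, $k$ and $s$, so
\[
\EE|\mathcal E_2|\le m\sum_{k\ge2\ell}2^k\,2^{k+\ell}\,8^{-k-1}=m2^{-\ell}/4 .
\]
Adding the two bounds gives $\EE|\mathcal E|\le m2^{-\ell}\le K/2$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:switch}}]
Given a restriction $\rho$, use the following decision tree. Take the first term that is not contradicted by $\rho$ and the coins read so far. If all of its coins are known, stop; it is the first satisfied term. Otherwise read all of its unknown coins in a fixed order, and repeat.

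Call $\rho$ \emph{bad} if some run reads at least $s$ coins. For each bad $\rho$, choose one such run and cut it off after $s$ coins. Let $F_1,\dots,F_k$ be the terms from which coins were read. Let $V_j$ be the nonempty set of coins read from $F_j$, let $\pi_j$ be the values seen on $V_j$, and let $\sigma_j$ be the values on $V_j$ that $F_j$ requires. Encode $\rho$ by the restriction $\rho^*=\rho\sigma_1\cdots\sigma_k$ and a label. For each of the $s$ coins in order, the label gives its position in its term, whether it is the last coin of its set $V_j$, and the value seen. There are at most $(4w)^s$ labels.

This encoding is injective. Indeed, $F_j$ is the first term not contradicted by
\[
\rho\,\pi_1\cdots\pi_{j-1}\,\sigma_j\cdots\sigma_k .
\]
Earlier terms are contradicted by $\rho\pi_1\cdots\pi_{j-1}$, the values $\sigma_j$ agree with $F_j$, and later sets $V_{j'}$ contain no coin of $F_j$. Starting from $\rho^*$, we can thus find $F_1$, recover $V_1$ and $\pi_1$ from the label, replace $\sigma_1$ by $\pi_1$, and continue. Freeing the coins in all the $V_j$ returns $\rho$.

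The restriction $\rho$ has $s$ more free coins than $\rho^*$, so its probability is $(2p/(1-p))^s$ times that of $\rho^*$. The total probability of the bad restrictions is therefore at most $(8wp/(1-p))^s\le2^{-s}$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:coin}}]
We first record a simple bound. Suppose that $U$ is computed by a decision tree of depth $q$, and that the coins have biases $|\beta_a|\le\gamma\le1/2$. The divergence between a fair coin and coin $a$ is $-\frac12\log(1-\beta_a^2)\le\gamma^2$. The chain rule for the sequence of values read, together with (H1) and (H3), gives
\begin{equation}\label{eq:dt}
H^2(\nu^U,\mu^U)\le q\gamma^2/2 .
\end{equation}

Put $L=\log_2S+3$ and $p=1/(17rw)$. If $\beta>p/2$, the claimed bound exceeds $1$ and there is nothing to prove. So assume that $\beta\le p/2$.

Each function $g_a$ of a first-layer unit is computed by a decision tree of depth at most $rw$. Regard the root-to-leaf paths of all these trees as terms. List them in decreasing order of the value at the leaf, breaking ties by increasing $a$. The first satisfied term then determines the output of the unit. An input is likewise determined by the list of paths of its own tree. Let $\rho$ be a $p$-restriction. By Lemma \ref{lem:switch}, the least depth $W_f$ of a decision tree that computes an input or first-layer unit $f$ under $\rho$ satisfies
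\begin{equation}\label{eq:tail}
\PP(W_f\ge s)\le2^{-s},\qquad s=1,2,\dots
\end{equation}

Both $\nu$ and $\mu$ can be sampled by drawing $\rho$ and then tossing the free coins independently. For $\nu$ the free coins are fair. For $\mu$, a free coin $a$ equals $1$ with probability $(1+\beta_a/p)/2$. The law of $\rho$ is the same in both cases, so (H2) allows us to condition on it.

We use induction on $D$. If $D=1$, then given $\rho$ the vector $T$ is computed by a decision tree of depth at most $\sum_fW_f$, where $f$ runs over the $K$ outputs. By \eqref{eq:tail} this sum has mean at most $K$. Hence \eqref{eq:dt} gives $H^2(\nu^T,\mu^T)\le K(\beta/p)^2/2$, which implies the claim.

If $D>1$, regard the inputs and the first-layer units together as the inputs of a network of depth $D-1$ and the same size. Given $\rho$, they have decision trees of depth at most $W=\max(1,\max_fW_f)$. Let $s_0=\lceil\log_2S\rceil\ge1$. By \eqref{eq:tail} and a union bound, $\PP(W\ge s_0+j)\le2^{-j}$ for $j\ge1$. Thus
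\[
\EE(W-s_0)_+^2\le\sum_{j\ge1}(2j-1)2^{-j}=3,
\qquad\text{so}\qquad(\EE W^2)^{1/2}\le s_0+\sqrt3\le L .
\]
The induction hypothesis, applied given $\rho$ with bias $\beta/p=17rw\beta$, now gives
\[
H(\nu^T,\mu^T)\le\sqrt K\cdot17rw\beta\cdot(\EE W^2)^{1/2}(34r)^{D-1}L^{D-2}
\le\sqrt K\beta w(34r)^DL^{D-1}.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
Write $\Gamma=(34r)^D(\log_2S+3)^{D-1}\ge34$. If $\epsilon>1/30$ the bound exceeds $1$, so assume that $\beta:=15\epsilon\le1/2$. Generate $X$ as in Lemma \ref{lem:rep}, and take $\ell$ and $\mathcal E$ from Lemma \ref{lem:local}. The graph $G$ has the same law in both classes. Given $G$, the coins have the fair law $\nu$ in class $0$, and a product law $\mu$ with biases at most $\beta$ in class $1$.

Fix $G$. Let $\mu'$ be the product law that agrees with $\nu$ on $\mathcal E$ and with $\mu$ elsewhere. Condition on the coins in $\mathcal E$, which have the same law under $\nu$ and $\mu'$. By (H2) and Lemmas \ref{lem:local} and \ref{lem:coin},
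\[
H(\nu^T,\mu'^T)\le4\ell\beta\sqrt K\,\Gamma .
\]
The product laws $\mu'$ and $\mu$ differ only on $\mathcal E$. So (H1) and \eqref{eq:dt}, applied to the tree that reads all of $\mathcal E$, give
\[
H(\mu'^T,\mu^T)\le\beta\sqrt{|\mathcal E|/2}.
\]
Add these bounds, and average over $G$ using (H2) and Minkowski's inequality. Since $\EE|\mathcal E|\le K/2$ and $\ell\le2\log_2(2m/K)$,
\[
H(P_0^T,P_1^T)\le15\epsilon\sqrt K\left(4\ell\,\Gamma+\tfrac12\right)\le121\,\epsilon\sqrt K\log_2(2m/K)\,\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:error}}]
A classifier based on $T$ has error at least $\frac12-H(P_0^T,P_1^T)/\sqrt2$. For part i, apply Theorem \ref{thm:main} with $r=2$ and $D=1$; the case of \eqref{eq:tlr} is $K=2$. The area under the ROC curve of a score $h$ is $\int\phi(h)\,dP_1$, where $\phi(z)=P_0(h<z)+\frac12P_0(h=z)\in[0,1]$. As $\int\phi(h)\,dP_0=\frac12$, this area is at most $\frac12+\TV(P_0^T,P_1^T)$. Part ii follows from the subadditivity of $H^2$. For part iii, use the last network in Example \ref{ex:units}. All bounds are uniform in the parameters, so they hold conditionally on independent training data.
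\end{proof}

\noindent{\bf Prerequisite for the proof of Theorem \ref{thm:sharp}}

\begin{lemma}\label{lem:bin}
For $J\ge1$ and $0\le q\le q'\le1$,
\[
\TV\bigl({\rm Bin}(J,q),{\rm Bin}(J,q')\bigr)\ge\tfrac18\min\{1,\sqrt J\,(q'-q)\}.
\]
\end{lemma}

\begin{proof}
This estimate is standard. Let $\psi(x)$ be $x-Jq$ truncated to the interval $[-3\sqrt J,3\sqrt J]$, and let $F(s)=\EE\,\psi({\rm Bin}(J,s))$. Then
\[
F'(s)=J\,\EE[\psi(B+1)-\psi(B)]\ge0,\qquad B\sim{\rm Bin}(J-1,s).
\]
If $q\le s\le q+J^{-1/2}$, then $|\EE B-Jq|\le\sqrt J$. By Chebyshev's inequality, $|B-\EE B|\le\sqrt J$ with probability at least $3/4$, and in that case $\psi(B+1)-\psi(B)=1$. Hence $F(q')-F(q)\ge\frac34J\min\{q'-q,J^{-1/2}\}$. Divide by $6\sqrt J$, which bounds the oscillation of $\psi$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sharp}}]
Let $J=\min\{K,\lfloor(m-1)/2\rfloor\}$ and $b=\lfloor(m-1)/J\rfloor$. Then $J\ge K/4$, $b\ge2$ and $b\ge(m-1)/(2J)\ge m/(3K)$. It follows that $2m/K\le6b\le b^4$, and so
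\begin{equation}\label{eq:Jb}
\sqrt J\log b\ge\tfrac18\sqrt K\log(2m/K).
\end{equation}

Take a binary species tree all of whose branches have length at least $3M$, with $M$ to be chosen. Pick disjoint sets $V_1,\dots,V_J$ of $b$ internal nodes each, and a node $v_k\in V_k$ for each $k$. Obtain $\omega_k$ from the species tree by increasing the age of $v_k$ by $M$ and decreasing the ages of the other nodes of $V_k$ by $M$. This is an equidistant tree with the same topology. If $J<K$, the remaining centres are arbitrary and will not be used.

Generate the gene tree from the leaves upwards, using independent exponential variables $U_v$ with rate $\theta\in\{1,1+\epsilon\}$. Whenever exactly two lineages enter the population above $v$, use $U_v$ as their waiting time on that branch. With probability at least $1-m\exp(-M)$, all $U_v$ are less than $M$. On this event, induction from the leaves shows that $X_{ij}=\tau_{ij}+U_v$ whenever $v$ is the most recent common ancestor of $i$ and $j$. Consequently
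\[
\dtr(X,\omega_k)=2M+\max_{v\in V_k\setminus\{v_k\}}U_v-U_{v_k}.
\]
So the indicators $\II(\dtr(X,\omega_k)\le2M+\log b)$, $k\le J$, agree on this event with independent Bernoulli variables. Since $\exp(-\theta U_{v_k})$ is uniform on $[0,1]$, their success probability is $\phi(b^{-\theta})$, where
\[
\phi(s)=\int_0^1(1-su)^{b-1}\,du .
\]
For $0\le s\le1/b$,
\[
-\phi'(s)=(b-1)\int_0^1u(1-su)^{b-2}\,du\ge\frac{b-1}2\left(1-\frac1b\right)^{b-1}\ge\frac b{12}.
\]
The success probabilities in the two classes therefore differ by at least
\[
\frac b{12}\left(b^{-1}-b^{-1-\epsilon}\right)=\frac{1-b^{-\epsilon}}{12}\ge\frac{\min\{1,\epsilon\log b\}}{24}.
\]
By Lemma \ref{lem:bin}, the two laws of the vector of distances have total variation distance at least
\[
\tfrac1{192}\min\{1,\epsilon\sqrt J\log b\}-2m\exp(-M).
\]
Choose $M$ so that the second term is at most half of the first, and apply \eqref{eq:Jb}.
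\end{proof}

\noindent{\bf Prerequisite for the proof of Theorem \ref{thm:gap}}

\begin{lemma}\label{lem:moments}
Let the species tree be as in Theorem \ref{thm:gap}, let the rate be a constant $\theta\ge1$, and put $n=m-1$. Then $\Var\bar Z\le12/n$, and for $t\ge0$,
\[
\PP\bigl(\max_vZ_v\le t\bigr)\le\frac{6\exp(\theta t)}n,\qquad
\PP\bigl(\dtr(X,\tau)>t\bigr)\le3n\exp(-\theta t).
\]
\end{lemma}

\begin{proof}
Let $\kappa=\kappa(u,v)$ be the number of edges between internal nodes $u$ and $v$. We claim that
\begin{equation}\label{eq:cov}
\begin{aligned}
\Cov(Z_u,Z_v)&\le2\exp(-\kappa),\\
\Cov\bigl(\II(Z_u>t),\II(Z_v>t)\bigr)&\le\exp(-\kappa-\theta t).
\end{aligned}
\end{equation}
This is clear for $u=v$. Otherwise let $z$ be the most recent common ancestor of $u$ and $v$, and assume without loss of generality that $\tau_u\le\tau_v$. The path between $u$ and $v$ has length at least $2\kappa$, so $\Delta:=\tau_z-\tau_u\ge\kappa$. In particular $u\ne z$.

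Let $\mathcal F$ be the history, up to time $\tau_z$, of the leaves below the child of $z$ on the side of $u$. The variable $Z_v$ is independent of $\mathcal F$. If $v=z$, this is because its waiting time starts at $\tau_z$. If $v$ is on the other side of $z$, the two sides evolve independently until $\tau_z$, and any remaining waiting time is exponential with rate $\theta$ whatever the past.

Now $\min(Z_u,\Delta)$ and the event $\{Z_u>\Delta\}$ are $\mathcal F$-measurable. Given this event, both $Z_u-\Delta$ and $Z_v$ are exponential with rate $\theta$. By the Cauchy--Schwarz inequality,
\[
\Cov(Z_u,Z_v)=\Cov\bigl((Z_u-\Delta)_+,Z_v\bigr)\le\EE\bigl[(Z_u-\Delta)_+Z_v\bigr]\le\frac{2\exp(-\theta\Delta)}{\theta^2}.
\]
Similarly, $\II(t<Z_u\le\Delta)$ is $\mathcal F$-measurable, so the second covariance is at most $\PP(Z_u>\Delta,\,Z_v>t)=\exp(-\theta\Delta-\theta t)$. This proves \eqref{eq:cov}.

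At most $3\cdot2^{k-1}$ nodes lie at distance $k\ge1$ from $u$, so
\[
\sum_v\exp(-\kappa(u,v))\le1+\frac3{\exp(1)-2}<6 .
\]
This gives $\Var\bar Z\le12/n$. It also shows that the number of $v$ with $Z_v>t$, which has mean $n\exp(-\theta t)$, has variance at most six times its mean. Chebyshev's inequality gives the first tail bound.

For the second, let $R_v$ be the time needed after $\tau_v$ for the lineages of all leaves below $v$ to merge into one. Since $X\ge\tau$ coordinatewise, $\dtr(X,\tau)\le\max_vR_v$. After $\tau_v$ each pair of these lineages merges at rate $\theta$. Hence $\theta R_v$ is stochastically dominated by $\sum_{k\ge2}E_k$, where the $E_k$ are independent exponential variables with rates $\binom k2$. Conditioning on $E_3,E_4,\dots$ gives Kingman's bound \cite{Kingman},
\[
\PP(R_v>t)\le\exp(-\theta t)\prod_{k\ge3}\frac{k(k-1)}{(k+1)(k-2)}=3\exp(-\theta t).
\]
A union bound over the $n$ internal nodes completes the proof.
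\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:gap}}]
Let $n=m-1$. The class means of $\bar Z$ are $1/(1+\epsilon)$ and $1$, and each is at least $\epsilon/4$ from their midpoint. Part i follows from Lemma \ref{lem:moments} and Chebyshev's inequality. Part ii is contained in Corollary \ref{cor:error}.

For part iii, put $a=\epsilon/5$ and $c=(1-2a)\log n$. By Lemma \ref{lem:moments},
\[
P_0\bigl(\dtr(X,\tau)>c\bigr)\le3n^{1-(1+\epsilon)(1-2a)}\le3n^{-\epsilon+4a}=3n^{-a}.
\]
For any fixed internal node $u$ we have $\dtr(X,\tau)\ge\max_vZ_v-Z_u$. Hence
\[
P_1\bigl(\dtr(X,\tau)\le c\bigr)\le P_1\bigl(\max_vZ_v\le(1-a)\log n\bigr)+P_1(Z_u>a\log n)\le7n^{-a}.
\]
The error is the average of these two probabilities, so it is at most $5n^{-a}$.

Finally, error $1/4$ is reached by the linear classifier when $n\ge768/\epsilon^2$, and by no classifier when $n<1/(2\epsilon^2)$, according to Proposition \ref{prop:bayes}. It is reached by the one-species classifier when $n\ge20^{5/\epsilon}$, and by no classifier of the form \eqref{eq:tlr} when $\log m<1/(4C\epsilon)$.
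\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:two}}]
Couple the two coalescents so that, while their partitions agree, any merger allowed by both species trees occurs in both at once. They first disagree, if at all, when two lineages merge in some process $y$ although they lie in different populations of $\tau^{1-y}$. The gene tree of process $y$ then has $X_{ij}<\tau^{1-y}_{ij}$ for some $i,j$. Writing $X\ge\tau$ for coordinatewise inequality, we obtain
\[
\TV(P_0,P_1)\le P_0(X\not\ge\tau^1)+P_1(X\not\ge\tau^0).
\]
Each event on the right is determined by $T$ and has probability zero in the other class. So each term is at most $\TV(P_0^T,P_1^T)$.
\end{proof}

\end{document}
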